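\documentclass{article}
\usepackage[a4paper, total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vdp}{v_{\mathrm{DP}}}

\title{A short proof of the private release rate\\ for sparse Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donhauser et al.\ showed that $n$ points in $[0,1]^d$ can be replaced by an $\epsilon$-differentially private measure that answers all $s$-sparse Lipschitz queries with expected maximal error of order $d(\log^2(n\epsilon)/n\epsilon)^{1/s}$. We derive this rate from a telescoping sum and a change of variables. At each dyadic scale we draw noise that is matched to the norm in which the error is measured. Its expected size is then known exactly, and no concentration inequality or union bound is needed. The proof gives an absolute constant and, for $s\ge2$, removes the logarithm. We also give a short analysis of the Haar noise used in the original paper.
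\end{abstract}

\section{Introduction}

A synthetic data set can be analyzed any number of times at no further cost in privacy, provided that the procedure which generated it is differentially private (DP)~\cite{dmns}.

\begin{definition}
A randomized algorithm $\A$ is $\epsilon$-DP if $\mathbb P(\A(D)\in E)\le e^{\epsilon}\,\mathbb P(\A(D')\in E)$ for every event $E$ and all data sets $D,D'$ that agree in all but one entry.
\end{definition}

For data in $[0,1]^d$ with $d\ge2$, the best error that such a procedure can guarantee over all Lipschitz queries is of order $(n\epsilon)^{-1/d}$~\cite{bsv,hvz}. Donhauser, Lokna, Sanyal, Boedihardjo, H\"onig and Yang~\cite{dls} therefore consider the smaller class $\mathcal F$ of functions that depend on at most $s$ coordinates and are $1$-Lipschitz in the $\ell_\infty$-metric. Their \emph{utility loss} is
\begin{equation}\label{eq:loss}
\U(\mu,\nu):=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\nu)\Big|,
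\end{equation}
the largest $1$-Wasserstein distance between corresponding $s$-dimensional marginals. Their main result \cite[Theorem~1]{dls} is that an $\epsilon$-DP algorithm approximates the empirical measure $\mu_D$ of the data with
\begin{equation}\label{eq:goal}
\E\,\U(\mu_D,\A(D))\lesssim_s d\Big(\frac{\log^2(n\epsilon)}{n\epsilon}\Big)^{1/s}.
\end{equation}

The only proof we know of is the original one, which builds on~\cite{bsv}. It lays each marginal out along a Hamiltonian path, expresses the Wasserstein distance through distribution functions, and adds noise in the Haar basis. The partial sums of this noise are then controlled by estimates on the Haar matrix, Bernstein's inequality and a union bound. This leads us to ask:
\begin{center}
\emph{Can the noise be chosen so that its effect on the utility loss needs no tail estimate?}
\end{center}
It can. We keep the algorithmic framework of~\cite{dls} (Section~\ref{sec:framework}) and run it on dyadic histograms, with the noise of Hardt and Talwar~\cite{ht} for a suitable norm at each scale (Section~\ref{sec:inst}). The bound~\eqref{eq:goal} then follows in half a page (Section~\ref{sec:rates}). Since \cite{dls} states~\eqref{eq:goal} for Haar noise, Section~\ref{sec:haar} also proves it directly for that very instantiation. Neither proof relies on a result from the literature.

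\subsection{Notation}

Let $T=[0,1]^d$, $D\in T^n$, $1\le s\le d$ and $K=\binom ds$. The letter $S$ ranges over the $K$ subsets of $[d]$ of size $s$, and $\mu^S$ is the marginal of $\mu$ on the coordinates in $S$. Cutting $[0,1]$ into $k$ equal intervals, all half-open except the last, divides $T$ into $k^d$ \emph{cells}. A \emph{grid measure} is a probability measure on the centers of these cells. We write $\log$ for the logarithm to base $2$. The symbols $\lesssim_s$ and $\asymp_s$ hide constants that depend only on $s$.

\section{Certified release from noisy queries}\label{sec:framework}

Algorithm~\ref{alg} is the framework of~\cite{dls}, with the minimization written as in Equation~(12) there. Its query operator $\TT$ sends a measure to a vector that depends linearly on the masses of the $k^d$ cells, and on nothing else. Ties are broken lexicographically.

\begin{algorithm}[ht]
\caption{Fitting a measure to noisy queries \cite{dls}}\label{alg}
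\begin{algorithmic}[1]
\Require a resolution $k$, a query operator $\TT$, a noise distribution $\mathbb P_\eta$, a seminorm $\G$
\State draw $\eta\sim\mathbb P_\eta$ and set $\vdp\gets\TT\mu_D+\eta$
\State \Return a grid measure $\A(D)$ that minimizes $\nu\mapsto\G(\vdp-\TT\nu)$
\end{algorithmic}
\end{algorithm}

\begin{definition}
The seminorm $\G$ is a \emph{proxy loss} if, for every probability measure $\mu$ on $T$ and every grid measure $\nu$,
\begin{equation}\label{eq:proxy}
\U(\mu,\nu)\le\frac1{2k}+\G(\TT\mu-\TT\nu).
\end{equation}
\end{definition}

The next lemma is the usual argument for minimum distance estimators, and corresponds to \cite[Equation~(15)]{dls}.

\begin{lemma}\label{lm:fit}
If $\G$ is a proxy loss, then $\U(\mu_D,\A(D))\le\frac1{2k}+2\G(\eta)$.
\end{lemma}

\paragraph{Proof}
By~\eqref{eq:proxy} and the triangle inequality, every grid measure $\nu$ satisfies
\begin{equation}\label{eq:cert}
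\U(\mu_D,\nu)\le\frac1{2k}+\G(\eta)+\G(\vdp-\TT\nu).
\end{equation}
Moving each data point to the center of its cell gives a grid measure $\nu$ with $\TT\nu=\TT\mu_D$. For this measure the last term equals $\G(\eta)$, so for the minimizer it is at most $\G(\eta)$.\qed

\paragraph{DP certificate}
Replacing $\G(\eta)$ in~\eqref{eq:cert} by its $(1-\delta)$-quantile gives the certificate of~\cite{dls}. It depends on the data only through $\vdp$, and with probability at least $1-\delta$ it bounds the loss of all grid measures at once.

\section{A multiscale instantiation of the algorithm}\label{sec:inst}

Let $k=2^J$, and fix budgets $\epsilon_1,\dots,\epsilon_J>0$ whose sum is at most $\epsilon$. If $J=0$, there are no queries and the output is the point mass at the center of $T$.

\paragraph{Query operator $\TT$}
The cubes of \emph{level} $j$ are the $2^{js}$ dyadic cubes $Q$ of side $2^{-j}$ that partition $[0,1]^s$. We query the histogram of every marginal at every level:
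\[
\TT\mu:=(\TT_1\mu,\dots,\TT_J\mu),\qquad
\TT_j\mu:=\big(\mu^S(Q)\big)_{S,\;Q\text{ of level }j}\in\R^{K2^{js}}.
\]
On each of the spaces $\R^{K2^{js}}$ we use the norm
\begin{equation}\label{eq:norm}
\|v\|:=\max_S\sum_Q|v_{S,Q}|.
\end{equation}

\paragraph{Noise vector $\eta$}
The blocks $\eta_1,\dots,\eta_J$ are independent, and $\eta_j$ has density proportional to $\exp(-n\epsilon_j\|x\|/2)$ on $\R^{K2^{js}}$.

\paragraph{Proxy loss $\G$}
We take $\G(v_1,\dots,v_J):=\sum_{j=1}^J2^{-j-1}\|v_j\|$.

\section{Rates for the expected utility loss}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $n\epsilon\ge2$, put $r:=\big(K\log^2(n\epsilon)/(n\epsilon)\big)^{1/s}$, and let $k=2^J$ be the largest power of two not exceeding $\max\{1,1/r\}$. With the choices of Section~\ref{sec:inst} and $\epsilon_j=\epsilon/J$, Algorithm~\ref{alg} is $\epsilon$-DP, and for every $D\in T^n$,
\[
\E\,\U(\mu_D,\A(D))\le3r\le3d\Big(\frac{\log^2(n\epsilon)}{n\epsilon}\Big)^{1/s}.
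\]
\end{theorem}

Since $d/s\le K^{1/s}\le d$, the resolution $k$ has the same order as in~\cite{dls}. The assumption made there is $n\epsilon\ge d$, which implies ours unless $d=1$.\footnote{For $d=1$ the right side of~\eqref{eq:goal} vanishes at $n\epsilon=1$, so for $n\epsilon<2$ the logarithm has to be read as a constant. The bound is then trivial, because $\U\le1$.}

\paragraph{Proof}
\emph{Step 1: privacy.} Changing one data point moves mass at most $1/n$ within each histogram, so it changes each $\TT_j\mu_D$ by at most $2/n$ in the norm~\eqref{eq:norm}. The density of $\vdp$ at $y$ is a fixed multiple of $\exp(-\frac n2\sum_j\epsilon_j\|y_j-\TT_j\mu_D\|)$. It therefore changes by a factor of at most $\exp(\sum_j\epsilon_j)\le e^\epsilon$. As $\A(D)$ is a function of $\vdp$, it is $\epsilon$-DP.

\medskip\noindent
\emph{Step 2: $\G$ is a proxy loss.} Let $f$ be $1$-Lipschitz on $[0,1]^s$, and let $f_j(x)$ be the value of $f$ at the center of the cube of level $j$ that contains $x$. Integrate
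\[
f=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J)
\]
against $\mu^S-\nu^S$, where $\nu$ is a grid measure. The constant $f_0$ contributes nothing. The function $f_j-f_{j-1}$ is constant on the cubes of level $j$ and bounded in absolute value by $2^{-j-1}$, so it contributes at most $2^{-j-1}\|\TT_j\mu-\TT_j\nu\|$. The remainder satisfies $|f-f_J|\le\frac1{2k}$ and vanishes on the support of $\nu^S$. This proves~\eqref{eq:proxy}.

\medskip\noindent
\emph{Step 3: the size of the noise.} For any norm on $\R^m$ and any $\beta>0$, a change of variables gives
\begin{equation}\label{eq:scaling}
Z(\beta):=\int_{\R^m}e^{-\beta\|x\|}\,dx=\beta^{-m}Z(1).
\end{equation}
Under the density $e^{-\beta\|x\|}/Z(\beta)$, the mean of $\|x\|$ is thus $-Z'(\beta)/Z(\beta)=m/\beta$. Hence $\E\|\eta_j\|=2K2^{js}/(n\epsilon_j)$, and Lemma~\ref{lm:fit} yields, for any $J$ and any budgets,
\begin{equation}\label{eq:master}
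\E\,\U(\mu_D,\A(D))\le\frac1{2k}+\frac{2K}n\sum_{j=1}^J\frac{2^{j(s-1)}}{\epsilon_j}.
\end{equation}

For our choice of $k$, the first term is at most $r$. If $J=0$, the sum is empty. Otherwise $k\le1/r\le n\epsilon$, so $J\le\log(n\epsilon)$, and the second term is at most $2KJ^2k^{s-1}/(n\epsilon)\le2r^sk^{s-1}\le2r$.\qed

\medskip
For $s\ge2$ the fine levels dominate the sum in~\eqref{eq:master}. Giving them more of the budget, as in~\cite{cormode,hvz}, removes the logarithm.

\begin{corollary}\label{cor}
For $s\ge2$, there are $k$ and $\epsilon_1,\dots,\epsilon_J$ for which the same algorithm is $\epsilon$-DP and
\[
\E\,\U(\mu_D,\A(D))\le10\Big(\frac K{n\epsilon}\Big)^{1/s}\le10\,d\,(n\epsilon)^{-1/s}.
\]
\end{corollary}

\paragraph{Proof}
Choose $k$ as before, with $\tilde r=(24K/(n\epsilon))^{1/s}$ in place of $r$. The budgets $\epsilon_j=\frac\epsilon3(2/3)^{J-j}$ add up to at most $\epsilon$. Since $2^{j(s-1)}\le k^{s-1}2^{j-J}$, the sum in~\eqref{eq:master} is at most $\frac{3k^{s-1}}\epsilon\sum_{i\ge0}(3/4)^i=12k^{s-1}/\epsilon$. Both terms in~\eqref{eq:master} are therefore at most $\tilde r$, and $2\cdot24^{1/s}<10$.\qed

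\medskip
The dependence on $n\epsilon$ now agrees with the lower bound $(\lfloor d/s\rfloor/(n\epsilon))^{1/s}$ stated in \cite[Equation~(14)]{dls}.

\subsection{Further discussion}

\paragraph{Why no tail bound is needed}
The loss~\eqref{eq:loss} is a maximum over $K$ marginals. If each marginal receives independent noise, one has to bound the expectation of a maximum. Here the maximum is part of the norm~\eqref{eq:norm}, and~\eqref{eq:scaling} holds for every norm. It is important to treat the levels separately. A single noise vector matched to $\G$ itself would have $\E\,\G(\eta)$ of order $Kk^s/(n\epsilon)$, which gives only the exponent $1/(s+1)$.

\paragraph{Run-time complexity}
The fit is a linear program in $k^d$ weights and $O(Kk^s)$ auxiliary variables, as in~\cite{dls}. The noise takes time linear in its dimension to sample. Indeed, $\eta_j$ is a Gamma variable of shape $K2^{js}+1$ and rate $n\epsilon_j/2$, times an independent uniform point of the unit ball~\cite{ht}. For the norm~\eqref{eq:norm}, this ball is a product of $K$ ordinary $\ell_1$-balls.

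\paragraph{Comparison with~\cite{hvz}}
The closest construction is the Private Measure Mechanism of He, Vershynin and Zhu, which attains the rates above when $s=d$. It adds discrete Laplace noise to a tree of counts and restores consistency from the root down. Its analysis tracks the mass that this pass moves between siblings. Running it on each marginal would not by itself prove~\eqref{eq:goal}: the $K$ outputs need not be the marginals of one measure, and the guarantee bounds the expected error of each output rather than the expected maximum.

\section{A direct analysis of the Haar instantiation}\label{sec:haar}

We now prove~\eqref{eq:goal} for the choices made in \cite[Section~3]{dls}. Of the preceding sections, only Lemma~\ref{lm:fit} is used. The privacy and proxy loss arguments are those of~\cite{bsv,dls}, specialized to the cube. The saving is in the noise bound, where the triangle inequality makes the study of the random partial sums unnecessary.

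Let $k\ge1$ be any integer and $m=k^s$. List the centers $z_1,\dots,z_m$ of the cubes of side $1/k$ in $[0,1]^s$ so that consecutive ones are at distance $1/k$. The block $v^S\in\R^m$ of $\TT\mu$ is the histogram of $\mu^S$ in this order, and
\[
\G(v):=\max_S\frac1k\sum_{l=1}^m\Big|\sum_{i\le l}v^S_i\Big|.
\]
Put $b=\lceil\log m\rceil+1$ and $M=2^{b-1}\le2m$. The Haar vectors $\psi\in\R^M$ are the all-ones vector and, for each dyadic interval of length at least $2$, the vector that equals $1$ on its left half, $-1$ on its right half and $0$ elsewhere. They form an orthogonal basis, and each index lies in the support of exactly $b$ of them. Write $|\psi|$ for the size of the support. The noise $\eta^S$ consists of the first $m$ entries of
\[
\lambda\sum_\psi\xi_{S,\psi}\frac{\psi}{|\psi|},\qquad\lambda:=\frac{2Kb}{n\epsilon},
\]
where the $\xi_{S,\psi}$ are independent with density $e^{-|x|}/2$.

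\begin{theorem}[{\cite[Theorem~1]{dls}}]\label{thm:haar}
With these choices Algorithm~\ref{alg} is $\epsilon$-DP. If $n\epsilon\ge2$ and $k\asymp_s\max\{1,1/r\}$, with $r$ as in Theorem~\ref{thm:main}, then~\eqref{eq:goal} holds.
\end{theorem}

\paragraph{Proof}
Pad the blocks $v^S$ of $\TT\mu_D$ with zeros, so that $v^S=\sum_\psi\langle v^S,\psi\rangle\psi/|\psi|$. Then $\vdp$ is a function of the numbers $\langle v^S,\psi\rangle+\lambda\xi_{S,\psi}$. Changing one data point shifts them by at most $2Kb/n=\lambda\epsilon$ in $\ell_1$, which changes their joint density by a factor of at most $e^\epsilon$. This proves privacy.

For~\eqref{eq:proxy}, replace a $1$-Lipschitz $f$ by its values at the centers, at a cost of at most $\frac1{2k}$. Each block $w$ of $\TT\mu-\TT\nu$ has sum zero, so $\sum_lf(z_l)w_l=\sum_{l<m}(f(z_l)-f(z_{l+1}))\sum_{i\le l}w_i$. This is at most $\G(\TT\mu-\TT\nu)$ in absolute value.

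The partial sums of $\psi/|\psi|$ lie in $[0,1]$ and vanish outside the support of $\psi$. The triangle inequality therefore gives
\[
\G(\eta)\le\frac{\lambda M}k\max_SY_S,\qquad Y_S:=\sum_\psi a_\psi|\xi_{S,\psi}|,\qquad a_\psi:=\frac{|\psi|}M\le1 .
\]
We have $\sum_\psi a_\psi=b$, and $1-a/2\ge2^{-a}$ for $a\in[0,1]$. Hence $\E e^{Y_S/2}=\prod_\psi(1-a_\psi/2)^{-1}\le2^b$, and Jensen's inequality gives $\E\max_SY_S\le2\ln(K2^b)\le2(b+\log K)$. By Lemma~\ref{lm:fit},
\[
\E\,\U(\mu_D,\A(D))\le\frac1{2k}+\frac{16K(b+\log K)^2k^{s-1}}{n\epsilon}.
\]
As $\U\le1$, we may assume $r\le1$. Then $k\asymp_s1/r$, so $b+\log K\le2+\log(Kk^s)\lesssim_s\log(n\epsilon)$, and both terms are $\lesssim_sr$.\qed

\section{Related work}

Boedihardjo, Strohmer and Vershynin~\cite{bsv} obtained nearly optimal private measures in Wasserstein distance from the path and Haar construction that \cite{dls} extends to marginals. Haar noise had earlier been used for range queries~\cite{xiao}. Later work removes the logarithm for $s=d\ge2$~\cite{hvz}, adapts to the intrinsic dimension of the data~\cite{he26,zare}, and treats other query classes under approximate DP~\cite{ding,rosenblatt}. Fitting a measure to noisy marginals by linear programming goes back to Barak et al.~\cite{barak}, and Ding, He and Zhu~\cite{ding} give a version of Lemma~\ref{lm:fit} for general norms and query classes.

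The two tools in Section~\ref{sec:rates} are known. Step~2 is the standard multiscale bound on the Wasserstein distance, see for example~\cite{doba,weed}. Noise with density proportional to $e^{-\beta\|x\|}$ is the $K$-norm mechanism of Hardt and Talwar~\cite{ht}. Steinke and Ullman~\cite{su} used it with the $\ell_\infty$-norm to avoid the cost of a union bound for one-way marginals. What we add is the observation that this noise, taken for the norm~\eqref{eq:norm} and one level at a time, reduces~\eqref{eq:goal} to counting dimensions.

\section{Conclusion and future work}

With noise matched to the norm~\eqref{eq:norm}, the rate of~\cite{dls} follows from a telescoping sum and the identity~\eqref{eq:scaling}. The certificate and the order of the run-time are retained, and for $s\ge2$ the logarithm disappears. Appendix~\ref{apx} carries the argument over to general metric spaces.

\paragraph{Future work}
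Our noise ignores the overlaps between different marginals, so we do not settle the question from~\cite{dls} about the optimal dependence on $d$. We also leave the factor $\log^2(n\epsilon)$ for $s=1$ unchanged.

\appendix

\section{Extension to general metric spaces}\label{apx}

In~\cite{dls}, the rate~\eqref{eq:goal} is deduced from a bound for general metric spaces. The main text does not need that bound, but our method also applies in its setting.

Let $T$ be a measurable space. For $i\in[K]$, let $h_i$ be a measurable map from $T$ to a metric space $(T_i,\rho_i)$ with diameter $\Delta_i$ and covering numbers $N_i(\cdot)$. Define $\U$ by~\eqref{eq:loss}, where $\mathcal F$ now consists of the functions $f\circ h_i$ with $f$ $1$-Lipschitz. Fix $t>0$ such that all $N_i(t)$ are finite, and put
\[
J_i:=\lceil\log N_i(t)\rceil,\qquad I_i:=\int_{t/2}^{\Delta_i/2}N_i(x)\,dx\qquad(I_i:=0\text{ if }t\ge\Delta_i).
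\]
Choose a minimal $t$-net of $T_i$, and let $g_i(x)$ be the net point nearest to $h_i(x)$, with ties broken in a fixed order. The role of the grid is played by a finite set $\Gamma\subset T$ with one point in each nonempty fiber of $(g_1,\dots,g_K)$. Let
\[
t':=\max_{i\in[K],\,z\in\Gamma}\rho_i(h_i(z),g_i(z))\le t.
\]

\begin{theorem}\label{thm:general}
There is an $\epsilon$-DP algorithm that returns a probability measure on $\Gamma$ and satisfies
\[
\E\,\U(\mu_D,\A(D))\le t+t'+\frac{256K}{n\epsilon}\max_{i\in[K]}\,(J_i+1)^2I_i .
\]
\end{theorem}

The argument in \cite[Appendix~C]{dls} treats every projection of the output as supported on the corresponding net. This is the case $t'=0$, which can be arranged for the cube with product grids, and for $K=1$ with $h_1$ surjective. In that case Theorem~\ref{thm:general} is \cite[Theorem~2]{dls} without its $\log K$ term. For arbitrary maps $h_i$ we obtain the leading term $2t$, and we do not claim the leading term $t$ stated there.

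\paragraph{Proof}
We first fix $i$ and omit it from the notation. We construct maps $p_1,\dots,p_J$ and weights $w_j\ge0$, where $p_j$ is a function of $g$ with at most $2^j$ values, such that
\begin{equation}\label{eq:chain}
\Big|\int f\circ h\,d(\mu-\nu)\Big|\le t+t'+\sum_{j=1}^Jw_j\|(p_j)_\#(\mu-\nu)\|_1
\qquad\text{and}\qquad\sum_{j=1}^J2^jw_j\le32I.
\end{equation}
Here $f$ is any $1$-Lipschitz function, $\mu$ and $\nu$ are any probability measures on $T$ and $\Gamma$, and $\#$ denotes the push-forward. If $J=0$, then $g$ is constant and~\eqref{eq:chain} is clear. So let $J\ge1$, which forces $t<\Delta$, and put $p_J=g$.

\emph{The case $t\le\Delta/2$.} We index the nets by cardinality, as in generic chaining~\cite{talagrand}. For $0\le j<J$, let $e_j=\inf\{x:N(x)\le2^j\}\in[t,\Delta]$. Let $\pi_j$ be the nearest point map onto a $2e_j$-net with at most $2^j$ points, and set $p_j=\pi_j\circ p_{j+1}$. Then $p_0$ is constant, and $f\circ p_j-f\circ p_{j-1}$ is a function of $p_j$ bounded in absolute value by $w_j:=2e_{j-1}$. Telescoping gives the first part of~\eqref{eq:chain}. If $j\le J$ and $x<e_{j-1}$, then $2^{j-1}<N(\max\{x,t\})$. Consequently,
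\[
\sum_{j=1}^J2^jw_j=2\int_0^\Delta\sum_{j\le J:\;x<e_{j-1}}2^j\,dx\le8\Big(tN(t)+\int_t^\Delta N(x)\,dx\Big)\le8(2I+2I),
\]
where the last step uses that $N$ is nonincreasing.

\emph{The case $t>\Delta/2$.} Take $w_J=\Delta-t$, and for $j<J$ take $w_j=0$ and $p_j$ constant. Couple $X\sim\mu$ and $Y\sim\nu$ so that $g(X)\ne g(Y)$ with probability at most $\|g_\#(\mu-\nu)\|_1$. The distance $\rho(h(X),h(Y))$ is at most $\Delta$ on this event and at most $t+t'$ outside it. This gives the first part of~\eqref{eq:chain}, and $2^Jw_J\le2N(t)(\Delta-t)\le4I$ gives the second.

\emph{The algorithm.} For $j\le\max_iJ_i$, let $\TT_j\mu\in\R^{K2^j}$ list the histograms $(p_{i,j})_\#\mu$, each padded with zeros to length $2^j$ and set to zero if $j>J_i$. Let $\|\cdot\|$ again be the largest $\ell_1$-norm of a histogram. We run Algorithm~\ref{alg} over the probability measures on $\Gamma$, with the noise of Section~\ref{sec:inst} and
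\[
\epsilon_j=\frac{\epsilon}{j(j+1)},\qquad\G(v)=\max_i\sum_{j\le J_i}w_{i,j}\|v_j\|.
\]
Step~1 of the proof of Theorem~\ref{thm:main} gives privacy. By~\eqref{eq:chain} and the proof of Lemma~\ref{lm:fit}, the loss is at most $t+t'+2\G(\eta)$.

Differentiating~\eqref{eq:scaling} twice shows that $R_j:=\|\eta_j\|/\E\|\eta_j\|$ has variance $1/(K2^j)$. Hence $\E\max_jR_j\le1+(\sum_j\operatorname{Var}R_j)^{1/2}\le2$. Since $\E\|\eta_j\|=2K2^jj(j+1)/(n\epsilon)$, we conclude that
\[
2\,\E\,\G(\eta)\le4\max_i\sum_{j\le J_i}w_{i,j}\,\E\|\eta_j\|\le\frac{256K}{n\epsilon}\max_i\,(J_i+1)^2I_i.\tag*{\qedsymbol}
\]

\end{document}
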